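\documentclass[conference,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}

\newcommand{\ch}{\mathsf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\mop}{\underset{\mu_{12},\:\mu_{21}}{\longleftrightarrow}}

\begin{document}

\title{A Short Proof of Eckford's Ordering of\\ Finite-State Markov Channels with IID Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eckford showed that, for iid inputs, mixing a steady-state finite-state Markov channel with a member of its broken-chain degraded family cannot raise the mutual information rate. We prove this theorem with one chain-rule computation, applied twice. The proof needs no estimate on the convergence of the state process, treats discrete and continuous alphabets together, and gives the inequality at every block length. A small variation shows that the same pairs of channels, when their alphabets are finite, are also ordered by capacity.
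\end{abstract}

\section{Introduction}

In a finite-state Markov channel, a hidden Markov chain decides how noisy each channel use will be. The information rates of these channels \cite{gol96} are seldom available in closed form, so it is useful to be able to compare two channels without evaluating either rate.

Comparisons of this kind were studied for memoryless channels by Shannon \cite{sha58}. For Markov channels, Eckford, Kschischang, and Pasupathy \cite{ekp07} built a mixing operator on a technique of Mushkin and Bar-David \cite{mus89}, and used it to order channels under LDPC decoding. Eckford \cite{eck07} then obtained the corresponding ordering by mutual information under iid inputs.\footnote{A journal version appeared later \cite{eck09}. We have not consulted it, and our comparisons are with the text of \cite{eck07}.}

The proof in \cite{eck07} reveals side information that breaks the mixed channel into independent segments, and compares each segment with the \emph{limiting rate} of the original channel. It rests on two lemmas. One makes that comparison, by means of long idle periods, bounds on convergence to the steady state, entropy estimates, and interleaving, with a further argument for continuous alphabets. The other shows that mixing stays within the degraded family.

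We instead compare all the segments at once with \emph{one unbroken run of the same total length}. This needs only the chain rule. Moreover, the resulting bound on the whole block has the same form as the bound assumed on each segment, so it can be applied first to the degraded channel and then to the mixture. Neither lemma of \cite{eck07} is used. One could shorten the first of those lemmas by a standard superadditivity argument, but that would retain both the detour through the limiting rate and the closure lemma.

The ingredients of our proof are known. Revealing the break points to the receiver is the idea used in \cite{mus89,eck07}. The inequality that joins the segments is the textbook superadditivity of mutual information for independent inputs \cite[Thm.~5.1]{pw16}, which we derive where it is needed. Related studies of dependence and capacity include those of Max \cite{max68}, for parallel channels, and of McEliece and Stark \cite{mce84}, for block interference. Our contribution is the shorter argument, together with the finite-length and capacity orderings that it yields.

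Section~\ref{sec:model} gives the model, and Section~\ref{sec:mixing} recalls the two constructions that appear in the theorem. Section~\ref{sec:result} contains the proof and a discussion of non-iid inputs.

\section{Model}
\label{sec:model}

Capital letters denote random variables, and bold letters denote vectors or matrices. For an interval $B\subseteq\{1,\ldots,n\}$, we put $\bX_B=(X_t)_{t\in B}$. The input and output alphabets may be discrete or continuous; any standard Borel spaces will do.

A \emph{Markov channel} $\ch$ has a regular transition matrix $\mathbf{P}$ on a finite state set, with steady-state distribution $\pi$, and an output law $f(\cdot\,|\,s,x)$ for each state $s$ and input $x$. The state chain starts from $\pi$ and is independent of the input. Given the states and inputs, the outputs are independent, and $Y_t$ has law $f(\cdot\,|\,S_t,X_t)$. We call $k$ successive uses of this channel a \emph{run} of $\ch$ of length $k$. Because the states are stationary, the restriction of a run to an interval $B$ is a run of length $|B|$.

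\section{Degrading Markov channels}
\label{sec:mixing}

Both constructions in this section are taken from \cite{eck07}.

\subsection{Mixing operator}
\label{sec:operator}

Let $\ch_1$ and $\ch_2$ be Markov channels on the same alphabets, and let $0<\mu_{12},\mu_{21}<1$. A state of the mixture $\ch_1\mop\ch_2$ is a pair $(m,s)$, where $m\in\{1,2\}$ is a label and $s$ is a state of $\ch_m$. Its output law is that of $s$ in $\ch_m$. The transition from $(m,s)$ to $(m',s')$ has probability
\begin{equation}
\label{eqn:transition}
Q(m,m')\cdot
\begin{cases}
P_m(s,s'), & m'=m,\\
\pi_{m'}(s'), & m'\neq m,
\end{cases}
\end{equation}
where
\[
\mathbf{Q}=
\begin{bmatrix}
1-\mu_{12} & \mu_{12}\\
\mu_{21} & 1-\mu_{21}
\end{bmatrix}.
\]
In both cases, the second factor in (\ref{eqn:transition}) carries $\pi_m$ to $\pi_{m'}$. The steady-state distribution of the mixture is therefore $\nu(m)\pi_m(s)$, where $\nu$ is that of $\mathbf{Q}$.

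Conditioning on the label sequence $\bM=(M_1,\ldots,M_n)$ removes the factors $\nu$ and $Q$ from the probability of a state path. What remains is a chain that starts afresh from $\pi_m$ on each maximal interval with label $m$, and follows $\mathbf{P}_m$ there. Thus, as observed in \cite{eck07}, \emph{given $\bM$, the mixture acts as independent runs of $\ch_1$ and $\ch_2$}.

\subsection{Broken-chain degraded families}
\label{sec:family}

The family $\mathcal{D}_\ch$ consists of the Markov channels that become piecewise copies of $\ch$ once some side information, independent of the input, is revealed. Explicitly, $\ch^*\in\mathcal{D}_\ch$ if, for every $n$, a run of $\ch^*$ of length $n$ can be realized as follows:
\begin{itemize}
\item a random variable $\bU$, independent of the input, determines a partition of $\{1,\ldots,n\}$ into intervals;
\item given $\bU$, independent runs of $\ch$ act on these intervals and produce a vector $\bZ$; and
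\item the output is a function of $(\bZ,\bU)$.
\end{itemize}
The second item spells out the term ``piecewise-Markov'' as it is used in the proof in \cite{eck07}. The output may be $\bZ$ itself. The third item also covers the example in \cite{eck07} of $\ch$ followed by a binary symmetric channel, where $\bU$ is the added noise and the output is $\bZ\oplus\bU$.

\section{Main result}
\label{sec:result}

\subsection{Definitions and notation}

Fix a distribution on the input alphabet, and let the inputs be iid with this distribution. Write $I_n[\ch]$ for the mutual information between the input and output of a run of $\ch$ of length $n$. As in \cite{eck07}, the information rate is
\[
I[\ch]=\lim_{n\to\infty}\frac{1}{n}I_n[\ch].
\]
We use three basic properties of mutual information \cite{pw16}: the chain rule, the data processing inequality, and additivity over independent pairs. They hold on general alphabets, with values in $[0,\infty]$. We never subtract, so no finiteness assumption is required.

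\subsection{Result}

The last assertion below is Theorem~1 of \cite{eck07}.

\begin{theorem}
\label{thm:main}
Let $\ch$ be a Markov channel, let $\ch^*\in\mathcal{D}_\ch$, and let $\ch'=\ch\mop\ch^*$ with $0<\mu_{12},\mu_{21}<1$. For every iid input distribution and every $n$,
\[
I_n[\ch']\leq I_n[\ch].
\]
In particular, $I[\ch']\leq I[\ch]$.
\end{theorem}

The proof uses one lemma: independent segments that are no better than $\ch$ separately are no better than $\ch$ together.

\begin{lemma}
\label{lem:join}
Let $\bX$ be the iid input of length $n$, let $\bZ$ be a random vector of length $n$, and let $\bU$ be independent of $\bX$. Suppose that each value $\bu$ determines a partition of $\{1,\ldots,n\}$ into intervals $B$ such that, given $\bU=\bu$, the pairs $(\bX_B,\bZ_B)$ are independent and
\[
I(\bX_B;\bZ_B\,|\,\bU=\bu)\leq I_{|B|}[\ch].
\]
Then $I(\bX;\bZ,\bU)\leq I_n[\ch]$.
\end{lemma}

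\begin{IEEEproof}
Let $\bY$ be the output of one unbroken run of $\ch$ with input $\bX$. By stationarity, $I(\bX_B;\bY_B)=I_{|B|}[\ch]$ for every interval $B$. Fix $\bu$, and write $\bX_{<B}$ for the inputs that precede $B$. Summing over the intervals of the partition,
\begin{align}
I(\bX;\bZ\,|\,\bU=\bu)
&=\sum_B I(\bX_B;\bZ_B\,|\,\bU=\bu)\nonumber\\
&\leq\sum_B I(\bX_B;\bY_B)\nonumber\\
&\leq\sum_B I(\bX_B;\bY,\bX_{<B})\label{eqn:dp}\\
&=\sum_B I(\bX_B;\bY\,|\,\bX_{<B})\label{eqn:indep}\\
&=I(\bX;\bY).\label{eqn:chain}
\end{align}
The first two lines use the two hypotheses on the pairs. Step (\ref{eqn:dp}) is data processing, (\ref{eqn:indep}) holds because $\bX_B$ is independent of $\bX_{<B}$, and (\ref{eqn:chain}) is the chain rule. Since $\bU$ is independent of $\bX$, averaging over $\bu$ gives $I(\bX;\bZ,\bU)=I(\bX;\bZ\,|\,\bU)\leq I_n[\ch]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
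First take $\bU$ and $\bZ$ from the definition of $\ch^*\in\mathcal{D}_\ch$. Given $\bU$, the segments are independent runs of $\ch$ with iid inputs, so Lemma~\ref{lem:join} applies. The output of $\ch^*$ is a function of $(\bZ,\bU)$, and hence
\begin{equation}
\label{eqn:star}
I_n[\ch^*]\leq I_n[\ch]\quad\text{for every } n.
\end{equation}

Next take $\bZ$ to be the output of $\ch'$, and $\bU$ to be its label sequence $\bM$, which is independent of the input. Given $\bM$, the segments are independent runs of $\ch$ or $\ch^*$ with iid inputs. By (\ref{eqn:star}), Lemma~\ref{lem:join} applies again and gives $I_n[\ch']\leq I_n[\ch]$. Dividing by $n$ and letting $n\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Discussion}

The second application of the lemma uses nothing about $\ch^*$ except (\ref{eqn:star}). Since $\ch'$ satisfies the same inequality, it can be mixed with $\ch$ again, which recovers the recursive use of the ordering in \cite{eck07}. Steps (\ref{eqn:dp})--(\ref{eqn:chain}) also show that $I_n$ is superadditive in $n$ for every Markov channel. The existence of the rates, which \cite{eck07} takes as known, thus follows from Fekete's lemma.

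The case of general inputs is left open in \cite{eck07}. For a fixed dependent input, the inequality can fail.

\begin{ex}
Let $\ch$ have binary inputs and two states, one noiseless and one that always erases. Suppose the state changes with probability $q\in(0,1/2)$ at each step. Let $\ch^*$ be a copy of $\ch$, and put $\mu_{12}=\mu_{21}=\mu$. Send independent uniform bits, each twice in succession. A bit is recovered unless both copies are erased, in which case nothing is learned about it. This loss has probability $(1-q)/2$ in $\ch$, and $[(1-\mu)(1-q)+\mu/2]/2$ in $\ch'$. The respective rates, in bits per use, are
\[
\frac{1+q}{4}
\qquad\text{and}\qquad
\frac{1+q+\mu(1/2-q)}{4},
\]
so the mixture is strictly better for this input.
\end{ex}

The ordering does survive when the input is optimized for each channel. Let $C_n[\ch]$ be the supremum, over all input distributions, of the mutual information of a run of $\ch$ of length $n$. For finite alphabets, $\lim_n C_n[\ch]/n$ is the capacity of $\ch$ \cite{gol96}.

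\begin{prop}
For $\ch$ and $\ch'$ as in Theorem~\ref{thm:main}, $C_n[\ch']\leq C_n[\ch]$ for every $n$. Hence, for finite alphabets, the capacity of $\ch'$ is at most that of $\ch$.
\end{prop}

\begin{IEEEproof}
Steps (\ref{eqn:dp})--(\ref{eqn:chain}) require only that the blocks $\bX_B$ be independent. Taking the supremum over the distribution of each block gives $\sum_B C_{|B|}[\ch]\leq C_n[\ch]$ for every partition into intervals.

Now let $\bX$ have any distribution, and let $\bU$ be independent of it. Suppose that, given $\bU=\bu$, the channel from $\bX$ to $\bZ$ is a product over intervals $B$, whose factor on $B$ has mutual information at most $C_{|B|}[\ch]$ under every input. For any input, the mutual information of a product channel is at most the sum of those of its factors \cite[Thm.~5.1]{pw16}. Therefore
\[
I(\bX;\bZ\,|\,\bU=\bu)\leq\sum_B C_{|B|}[\ch]\leq C_n[\ch],
\]
and averaging gives $I(\bX;\bZ,\bU)\leq C_n[\ch]$. Applied to the realization of $\ch^*$ in Section~\ref{sec:family}, this bound shows that $C_n[\ch^*]\leq C_n[\ch]$ for every $n$. It then applies to $\ch'$ with $\bU=\bM$, which proves the claim.
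\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{gol96}
A.~J. Goldsmith and P.~P. Varaiya, ``Capacity, mutual information, and coding for finite-state Markov channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~42, pp.~868--886, May 1996.

\bibitem{sha58}
C.~E. Shannon, ``A note on a partial ordering for communication channels,'' \emph{Information and Control}, vol.~1, pp.~390--397, 1958.

\bibitem{ekp07}
A.~W. Eckford, F.~R. Kschischang, and S.~Pasupathy, ``A partial ordering of general finite-state Markov channels under LDPC decoding,'' \emph{IEEE Trans. Inform. Theory}, vol.~53, 2007.

\bibitem{mus89}
M.~Mushkin and I.~Bar-David, ``Capacity and coding for the Gilbert-Elliott channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~35, pp.~1277--1290, Nov. 1989.

\bibitem{eck07}
A.~W. Eckford, ``Ordering finite-state Markov channels by mutual information,'' arXiv:0705.1159, May 2007.

\bibitem{eck09}
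A.~W. Eckford, ``Ordering finite-state Markov channels by mutual information,'' \emph{IEEE Trans. Inform. Theory}, vol.~55, 2009.

\bibitem{pw16}
Y.~Polyanskiy and Y.~Wu, \emph{Lecture Notes on Information Theory}, MIT OpenCourseWare, course 6.441, Spring 2016.

\bibitem{max68}
J.~Max, ``Parallel channels without crosstalk,'' Tech. Rep. 447, MIT Lincoln Laboratory, Apr. 1968.

\bibitem{mce84}
R.~J. McEliece and W.~E. Stark, ``Channels with block interference,'' \emph{IEEE Trans. Inform. Theory}, vol.~30, Jan. 1984.

\end{thebibliography}

\end{document}
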